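# Greedy Log-Determinant Selection Has Worst-Case Ratio Between 0.68 and 0.69

Claude

*Autonomous unpublished manuscript*

## Abstract

MASS-DPO chooses the negatives for a prompt by greedily maximizing the log-determinant of a ridge matrix plus rank-one Fisher contributions. The standard guarantee for this rule comes from submodularity: it collects a fraction $1-1/e\approx0.632$ of the largest possible increase in log-determinant. We show that this constant is not tight, and we determine the first two decimals of the true one. For every pool, dimension, ridge and budget, greedy selection collects a fraction at least $100/147>0.68$. Conversely, for every sufficiently large budget that is a power of two, we construct a Plackett–Luce pool on which it collects less than $0.69$. The guarantee needs rank-one contributions, but no assumption on curvature, conditioning or diversity. Both bounds carry over to Gaussian information gain and to pivoted Cholesky factorization of matrices whose eigenvalues are at least one.

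## 1 Introduction

Multi-negative preference optimization compares one preferred response with several rejected ones. To reduce its cost, Surana et al. [1] keep only $n$ negatives per prompt. Their method, MASS-DPO, assigns a rank-one Fisher contribution to each candidate and seeks the subset whose regularized information matrix has the largest log-determinant. That problem is NP-hard, so their Algorithm 1 adds one candidate at a time, always taking the largest marginal gain.

How much information does this step lose? No approximation ratio is stated in [1]. The increase in log-determinant is monotone and submodular, so the theorem of Nemhauser, Wolsey and Fisher [2] gives $1-1/e$. This remains the quoted guarantee for the objective [3].

In the standard examples that make $1-1/e$ tight, each greedy choice removes an equal share of value from every optimal element, and those elements remain mutually nonredundant. A rank-one update is more restricted. It acts along one direction, so lowering the scores of many uncorrelated candidates also correlates them. We quantify this restriction. Our contributions are the following.

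- **A universal guarantee above $1-1/e$.** The optimal increase in log-determinant is at most $1.47$ times the greedy increase (Theorem 5.1).
- **A nearly matching example.** No guarantee valid for all pools and budgets can reach $0.69$. This holds even under the centering and softmax weighting of MASS-DPO (Theorem 5.2).
- **A spectral potential.** The proof tracks a truncated logarithm of the residual Gram matrix of the optimal set. Each greedy step then reduces to a scalar inequality (Lemma 4.1).

These results concern the selection objective. They make no claim about the error of the policy trained afterwards.

## 2 Related Work

**Greedy submodular maximization.** For normalized monotone submodular functions, greedy selection has ratio $1-(1-1/n)^n$ [2], and improving on $1-1/e$ is NP-hard already for coverage [4]. This analysis is used for log-determinant sensor selection [5] and Gaussian information gain [6]. Curvature gives better instance-dependent ratios [7, 8], but the curvature of our objective tends to one when a pool contains two copies of an increasingly long vector. Ohsaka [9] rules out a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Recent work studies pivoted Cholesky factorization through submodularity [10] and through eigenvalue bounds [11]. We know of no earlier constant above $1-1/e$ that holds for all rank-one pools and all budgets. Ours improves the finite-budget bound of [2] for every $n\ge5$.

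**Determinant maximization and optimal design.** Another line of work bounds ratios of determinants, which are additive errors for our objective. It includes greedy volume maximization [12, 13], convex relaxation [14], and D-optimal design with budgets well above the dimension [15]. Our example uses a device of Di Summa, Eisenbrand, Faenza and Moldenhauer [13]: coordinate vectors lure the algorithm away from a scaled Hadamard basis. Mussmann [16] also uses Hadamard matrices, in a lower bound for the risk of myopic Bayesian regression. What is new in our example is the choice of scales, which accounts for the variance left in a direction after it has been selected.

## 3 Preliminaries

### 3.1 The Fisher-Information Objective

Fix a prompt with $N$ candidate negatives, feature differences $\phi_i\in\mathbb R^d$ and reference offsets $b_i$. Given $\beta,\gamma>0$ and a preprocessing parameter $\theta_0$, the construction in [1] is

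$$
s_i=\beta(\phi_i^\top\theta_0+b_i),\qquad q_i=\frac{e^{s_i}}{\sum_j e^{s_j}},\qquad v_i=\sqrt{q_i}\Big(\phi_i-\sum_jq_j\phi_j\Big),
$$

$$
H(S)=\gamma I+\alpha_0\sum_{i\in S}v_iv_i^\top,\qquad \alpha_0=\beta^2\frac{\sum_je^{s_j}}{1+\sum_je^{s_j}}.
$$

Put $u_i=\sqrt{\alpha_0/\gamma}\,v_i$. The *information gain* of $S$ is

$$
f(S)=\log\det H(S)-\log\det H(\emptyset)=\log\det\Big(I+\sum_{i\in S}u_iu_i^\top\Big).
$$

All logarithms are natural.

### 3.2 Greedy Selection

Let $S_0=\emptyset$ and $\tilde H_k=I+\sum_{i\in S_k}u_iu_i^\top$. The *score* of candidate $i$ at step $k$ is $u_i^\top\tilde H_{k-1}^{-1}u_i$. Greedy selection forms $S_k$ by adding an unselected candidate $i_k$ of largest score, with ties broken arbitrarily. This is Algorithm 1 of [1].

Write $x_k$ for the score of $i_k$ and $p_k=1+x_k$ for its *pivot*. Scores never increase, and the matrix determinant lemma gives

$$
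p_1\ge\dots\ge p_n\ge1,\qquad f(S_n)=\sum_{k=1}^n\log p_k .
$$

## 4 A Spectral Potential for Greedy Selection

### 4.1 Setting

Fix a comparison set $O$ of size $n$. We follow it through sets $O=O_0\supseteq O_1\supseteq\dots\supseteq O_n$ and their residual Gram matrices

$$
L_k=\big(u_i^\top\tilde H_k^{-1}u_j\big)_{i,j\in O_k}.
$$

Thus $f(O)=\log\det(I+L_0)$.

Suppose that $O_k=O_{k-1}$. Let $B$ have columns $\tilde H_{k-1}^{-1/2}u_i$ for $i\in O_k$, and write $\tilde H_{k-1}^{-1/2}u_{i_k}=\sqrt{x_k}\,e$ with $\|e\|=1$. For $z=B^\top e$, the Sherman–Morrison formula gives

$$
L_k=L_{k-1}-(1-1/p_k)zz^\top,\qquad L_{k-1}=B^\top B\succeq zz^\top. \tag{1}
$$

For $0<w\le1$, define

$$
G_w(\lambda)=\int_0^\lambda\min\Big\{w,\frac1{1+\xi}\Big\}\,d\xi,\qquad \psi(w)=w-1-\log w .
$$

This *truncated logarithm* equals $w\lambda$ up to $\lambda=1/w-1$ and equals $\log(1+\lambda)-\psi(w)$ afterwards. For all $\lambda\ge0$,

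$$
\log(1+\lambda)-\psi(w)\le G_w(\lambda)\le w\lambda. \tag{2}
$$

We apply $G_w$ to positive semidefinite matrices through their eigenvalues. The first lemma says that an update of the form (1) does the most damage in dimension one.

**Lemma 4.1 (Loss in One Step).** *Let $L\succeq zz^\top$, $p\ge1$ and $y=\|z\|^2/p$. Then*

$$
\operatorname{tr}G_w(L)-\operatorname{tr}G_w\big(L-(1-1/p)zz^\top\big)\le G_w(py)-G_w(y).
$$

### 4.2 Pricing the Trace

The update in Lemma 4.1 lowers the trace by $(p-1)y$, and the greedy rule limits how much trace is available. We therefore charge each step for the trace it uses, at a price that depends on its pivot.

**Lemma 4.2 (Priced Telescoping).** *Suppose that, for each $k$, every member of $O_{k-1}$ has score at most $x_k$ at step $k$. Let $U:[p_n,\infty)\to[0,\infty)$ be nonincreasing with finite integral $J$. Put $U_k=U(p_k)$ and*

$$
D_k=\operatorname{tr}G_w(L_{k-1})-\operatorname{tr}G_w(L_k)-U_k(\operatorname{tr}L_{k-1}-\operatorname{tr}L_k).
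$$

*For $i\in O$, let $k(i)$ be the last $k\le n$ with $i\in O_{k-1}$. Then*

$$
\operatorname{tr}G_w(L_0)\le \operatorname{tr}G_w(L_n)-U_n\operatorname{tr}L_n+\sum_{k=1}^nD_k+\sum_{i\in O}\big(U_{k(i)}x_{k(i)}+J\big). \tag{3}
$$

*Moreover, whenever $O_k=O_{k-1}$,*

$$
D_k\le\sup_{y\ge0}\big[G_w(p_ky)-G_w(y)-U_k(p_k-1)y\big]. \tag{4}
$$

Both lemmas are proved in Appendix A.

## 5 Theoretical Analysis

Let $\rho_*$ be the infimum of $f(S_n)/\max_{|O|=n}f(O)$ over all MASS-DPO inputs with a positive denominator, all budgets and all ways of breaking ties. The next two theorems give

$$
0.68<\frac{100}{147}\le\rho_*<0.69 .
$$

**Theorem 5.1 (Universal Guarantee).** *For arbitrary $u_1,\dots,u_N\in\mathbb R^d$, every $n\le N$ and every set $O$ of size $n$, greedy selection satisfies*

$$
f(O)\le1.47\,f(S_n).
$$

The proof is in Appendix B. It chooses the price function from the last pivot $p_n$ alone. The ordinary logarithm serves as the potential when $p_n\le5/2$, and a truncated logarithm is used above that value.

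**Theorem 5.2 (Limit to Improvement).** *Fix $\beta,\gamma>0$. For every sufficiently large power of two $n$, there is a MASS-DPO input with $d=n$, $N=4n$, $\theta_0=0$ and all $b_i=0$ on which every greedy run satisfies*

$$
f(S_n)<0.69\max_{|O|=n}f(O).
$$

Section 6 gives the construction. The two theorems also apply outside preference optimization.

**Corollary 5.3 (Pivoted Cholesky and Gaussian Information Gain).** *Let $\Sigma\succeq I$, and let $S_n$ contain the first $n$ indices chosen by Cholesky factorization with largest-diagonal pivoting. Then*

$$
\log\det\Sigma_{S_n,S_n}\ge\frac{100}{147}\max_{|O|=n}\log\det\Sigma_{O,O}.
$$

*The same ratio holds for greedy maximization of $\frac12\log\det(I+\sigma^{-2}K_{S,S})$, for any kernel matrix $K\succeq0$ and noise variance $\sigma^2>0$. In neither statement can the constant be replaced by $0.69$.*

*Proof.* Write $\Sigma-I$, or $\sigma^{-2}K$, as the Gram matrix of vectors $u_i$. Every Gram matrix arises in this way. The objectives become $f$ and $f/2$, and both selection rules become the rule of Section 3.2. ∎

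**Remark 5.4 (The Role of Rank).** Theorem 5.1 fails for contributions of unrestricted rank. Given a set system, assign to each set $T$ times its diagonal indicator matrix. As $T\to\infty$, the function $f/\log T$ tends to the coverage function, for which $1-1/e$ is tight. The improvement therefore relies on the rank-one form of the contributions in [1].

## 6 A Pool on Which Greedy Selection Loses 31%

We now prove Theorem 5.2, leaving the evaluation of two integrals to Appendix C.

**Scales.** Set

$$
a=1.45,\qquad x_-=3.2,\qquad x_+=3.2\,e^{3.2},\qquad A=\int_{x_-}^{x_+}(1+x)x^{-a-1}\,dx .
$$

Let $X$ solve $X'=-AX^{a+1}/(1+X)$ with $X(0)=x_+$. The choice of $A$ gives $X(1)=x_-$. Define

$$
x_i=X\Big(\frac{i-1}n\Big)\quad(1\le i\le n+1),\qquad \lambda_i=n(x_i-x_{i+1})\Big(1+\frac1{x_i}\Big)\quad(1\le i\le n).
$$

**Candidates.** Let $(h_{ij})$ be an $n\times n$ Hadamard matrix. The vectors $u_1,\dots,u_{4n}$ are the decoys $\pm\sqrt{x_i}\,e_i$ and the vectors $\pm o_j$, where

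$$
o_j=\sum_{i=1}^nh_{ij}\sqrt{\lambda_i/n}\;e_i .
$$

To obtain them from MASS-DPO, take $\theta_0=0$, $b_i=0$ and $\phi_i=\beta^{-1}\sqrt{\gamma(N+1)}\,u_i$. The softmax weights are $1/N$, the feature mean vanishes by symmetry, and $\alpha_0=\beta^2N/(N+1)$. Hence $\sqrt{\alpha_0/\gamma}\,v_i=u_i$.

### 6.1 Which candidates are selected?

We show by induction that step $k$ selects one of $\pm\sqrt{x_k}\,e_k$. After $k-1$ such steps, every $\pm o_j$ has score

$$
T_k=\frac1n\Big(\sum_{i<k}\frac{\lambda_i}{1+x_i}+\sum_{i\ge k}\lambda_i\Big).
$$

By the definition of $\lambda_k$, we have $T_k-T_{k+1}=x_k-x_{k+1}$. Also,

$$
T_{n+1}=\sum_{i=1}^n\frac{x_i-x_{i+1}}{x_i}<\log\frac{x_+}{x_-}=x_{n+1}.
$$

Thus $T_k<x_k$ for every $k$. A decoy with index $i>k$ has score $x_i<x_k$. The opposite of a selected decoy has score below $1$. Only the two decoys of index $k$ have score $x_k$, which completes the induction.

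### 6.2 How much information is lost?

The comparison set $O=\{o_1,\dots,o_n\}$ satisfies $\sum_jo_jo_j^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Since $X$ is smooth, $\max_i|\lambda_i-Ax_i^a|\to0$. Passing to the limit in the Riemann sums and substituting $x=X(t)$ gives

$$
\frac{f(S_n)}{f(O)}=\frac{\sum_{i\le n}\log(1+x_i)}{\sum_{i\le n}\log(1+\lambda_i)}
\longrightarrow
\frac{\int_{x_-}^{x_+}(1+x)x^{-a-1}\log(1+x)\,dx}{\int_{x_-}^{x_+}(1+x)x^{-a-1}\log(1+Ax^a)\,dx}. \tag{5}
$$

Appendix C shows that the numerator is below $2.7710$ and the denominator is above $4.0162$. The limit is therefore below $0.68996$. This proves Theorem 5.2. ∎

## 7 Conclusion

The worst-case ratio of greedy log-determinant selection with rank-one contributions lies between $100/147$ and $0.69$. The selection step of MASS-DPO is thus strictly better than submodularity predicts, and no analysis can raise our universal constant by as much as $0.01$. The remaining digits of $\rho_*$ are open, as are the exact ratios for small fixed budgets such as $n=3$.

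## Appendix A: Proofs of the Lemmas

**Proof of Lemma 4.1.** We use the classical water-filling identity: for an $m\times m$ matrix $L\succeq0$,

$$
\operatorname{tr}G_w(L)+m\psi(w)=\max_{E\succeq0}\big[\log\det(I+L+E)-w\operatorname{tr}E\big]. \tag{6}
$$

To verify it, diagonalize $L$. By Hadamard's inequality, replacing $E$ by its diagonal cannot lower the objective. The scalar problem for an eigenvalue $\lambda$ is solved by $(1/w-1-\lambda)_+$ and has value $G_w(\lambda)+\psi(w)$.

Now put $\lambda=\|z\|^2$, $\eta=1-1/p$ and $L'=L-\eta zz^\top$. Let $E$ attain (6) for $L$. Since $L+E\succeq zz^\top$,

$$
z^\top(I+L+E)^{-1}z\le\frac\lambda{1+\lambda}.
$$

For $c\in[0,\eta]$, use the feasible matrix $E+(\eta-c)zz^\top$ in (6) for $L'$. The determinant lemma gives

$$
\begin{aligned}
\operatorname{tr}G_w(L)-\operatorname{tr}G_w(L')
&\le-\log\Big(1-\frac{c\lambda}{1+\lambda}\Big)+w(\eta-c)\lambda\\
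&=\int_{(1-c)\lambda}^{\lambda}\frac{d\xi}{1+\xi}+\int_{\lambda/p}^{(1-c)\lambda}w\,d\xi .
\end{aligned}
$$

Choose $c$ so that $(1-c)\lambda$ is the point of $[\lambda/p,\lambda]$ nearest to $1/w-1$. The right side then equals $G_w(\lambda)-G_w(\lambda/p)$. ∎

**Proof of Lemma 4.2.** Put $U_0=0$. Summation by parts gives

$$
\operatorname{tr}G_w(L_0)=\operatorname{tr}G_w(L_n)-U_n\operatorname{tr}L_n+\sum_kD_k+\sum_k(U_k-U_{k-1})\operatorname{tr}L_{k-1}.
$$

The increments $U_k-U_{k-1}$ are nonnegative, and each diagonal entry of $L_{k-1}$ is at most $x_k$. An element $i$ with $k(i)=j$ therefore contributes at most

$$
\sum_{k\le j}(U_k-U_{k-1})x_k=U_jx_j+\sum_{k<j}U(p_k)(p_k-p_{k+1})\le U_jx_j+J
$$

to the last sum. This proves (3). Inequality (4) follows from (1) and Lemma 4.1. ∎

## Appendix B: Proof of the Universal Guarantee

Throughout, let

$$
R=1.47,\qquad r=R-1=0.47,\qquad \bar p=p_n,\qquad \ell=\log\bar p .
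$$

If $\bar p=1$, every unselected vector is zero, so $f(O)\le f(S_n)$. We may assume $\bar p>1$.

### B.1 Small Last Pivot: $\bar p\le5/2$

Use $O_k=O\setminus S_k$ and the potential $G_1(\lambda)=\log(1+\lambda)$. The hypothesis on scores in Lemma 4.2 holds by the greedy rule. For $p=\bar p^{\,\tau}$ with $\tau\ge1$, set

$$
\sigma(\tau)=\sqrt{R-\frac4{3\tau}},\qquad U(p)=(1-\sigma(\tau))_+^2 .
$$

This function is nonincreasing and vanishes for $\tau\ge\tau_0=4/(3r)<2.837$. Also $U_n<0.398<1/\bar p$.

**The integral of the price.** We claim that $J\le\ell/3$. Put $\kappa=\log(5/2)$. Substitution gives

$$
J\le\ell\int_1^{\tau_0}\varphi(\tau)\,d\tau,\qquad \varphi(\tau)=e^{\kappa\tau}(1-\sigma(\tau))^2 .
$$

The function $\varphi$ is convex on $[1,\tau_0]$. Indeed, $\sigma'>0$ and $-\sigma''=\sigma'(2/\tau+\sigma'/\sigma)\ge2\sigma'/\tau$. With $v=1-\sigma\ge0$, the AM–GM inequality gives

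$$
e^{-\kappa\tau}\varphi''=\kappa^2v^2-4\kappa v\sigma'+2(\sigma')^2-2v\sigma''
\ge v\sigma'\Big(\frac4\tau-(4-2\sqrt2)\kappa\Big)\ge0,
$$

because $4/\tau\ge1.41$ and $(4-2\sqrt2)\kappa<1.08$.

The trapezoid rule therefore bounds the integral from above. Direct evaluation gives these upper bounds.

| $\tau$ | 1 | 1.125 | 1.25 | 1.375 | 1.5 | 1.75 | 2 | 2.25 | 2.5 | $\tau_0$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\varphi(\tau)\le$ | .994 | .610 | .419 | .303 | .224 | .125 | .068 | .032 | .011 | 0 |

Their trapezoid sum is below $0.331$, which proves the claim.

**Steps that select outside $O$.** For $\xi\ge0$, AM–GM gives $\xi/(1+\xi)-U_k\xi\le(1-\sqrt{U_k})^2$. Integrate this against $d\xi/\xi$ from $y$ to $p_ky$. With $\tau_k=\log p_k/\ell$, inequality (4) yields

$$
D_k\le(1-\sqrt{U_k})^2\log p_k\le\sigma(\tau_k)^2\log p_k=R\log p_k-\tfrac43\ell. \tag{7}
$$

**Steps that select inside $O$.** Here $I+L_k$ is the Schur complement of the diagonal entry $p_k$ in $I+L_{k-1}$. The potential falls by exactly $\log p_k$, and the trace falls by at least $x_k$. Hence $D_k\le\log p_k-U_kx_k$. The step and its selected element together contribute at most

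$$
\log p_k+J\le\tfrac43\log p_k\le R\log p_k \tag{8}
$$

to (3).

**Elements of $O$ that are never selected.** Inequality (2) with $w=1/\bar p$ gives $\log(1+\lambda)\le\psi(1/\bar p)+\lambda/\bar p$. Since $U_n\le1/\bar p$ and $\operatorname{tr}L_n\le|O_n|x_n$,

$$
\operatorname{tr}G_1(L_n)-U_n\operatorname{tr}L_n
\le|O_n|\big(\psi(1/\bar p)+(1/\bar p-U_n)x_n\big)=|O_n|(\ell-U_nx_n).
$$

Including its term in the last sum of (3), each member of $O_n$ contributes at most $\ell+J\le\frac43\ell$.

Exactly $|O_n|$ steps select outside $O$, so the terms $-\frac43\ell$ in (7) cancel these contributions. Together with (8), this gives $f(O)\le R\sum_k\log p_k=Rf(S_n)$.

### B.2 Large Last Pivot: $\bar p>5/2$

Use $O_k=O$ for every $k$. A previously selected vector $u$ has score at most $u^\top(I+uu^\top)^{-1}u<1<x_k$, so the hypothesis on scores again holds. Set

$$
s=0.64,\qquad w=s/\bar p\le0.256,\qquad G=G_w,\qquad y_*=1/w-1 .
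$$

**Step 1: the price function.** For $t\ge0$, write $p=\bar pe^t$ and define

$$
K_t(y)=G(py)-G(y),\qquad Q(t)=\sup_{y>0}\frac{K_t(y)-Rt}{y},\qquad U(p)=\frac{Q(t)}{p-1}.
$$

The derivative of $K_t$ is

$$
K_t'(y)=
\begin{cases}
w(p-1),&py\le y_*,\\[2pt]
\dfrac p{1+py}-w,&y\le y_*\le py,\\[8pt]
\dfrac{p-1}{(1+py)(1+y)},&y\ge y_*.
\end{cases} \tag{9}
$$

It is continuous, positive and nonincreasing. So $K_t$ is concave and increases from $0$ to the limit $\log p=\ell+t$. It follows that $Q(0)=s-w$, that $Q(t)>0$ for $t<t_0:=\ell/r$, and that $Q(t)=0$ for $t\ge t_0$.

The function $\lambda G'(\lambda)$ is nondecreasing and less than $1$. Thus $Q$ is a finite supremum of continuous, convex, decreasing functions of $t$. It is convex, nonincreasing and lower semicontinuous, and hence absolutely continuous on $[0,t_0]$. In particular, $U$ is nonincreasing and $U_n=w$.

By (4) and the definition of $Q$, we have $D_k\le R\log(p_k/\bar p)$. Equations (2) and (3) now give

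$$
f(O)\le n\big(\psi(w)+wx_n+J\big)+R\sum_k\log\frac{p_k}{\bar p}
=Rf(S_n)+n\big(\psi(s)+J-r\ell\big).
$$

It remains to prove

$$
\psi(s)+J\le r\ell,\qquad\text{where } J=\int_0^{t_0}\frac p{p-1}\,Q(t)\,dt. \tag{10}
$$

**Step 2: the first part of the integral.** Define $\omega(t)\in(0,w]$ by $\psi(\omega)=\psi(w)+Rt$. Put $M=p\omega$ and $y(t)=(1-\omega)/M$. Then $M(0)=s$ and

$$
\omega'=-\frac{R\omega}{1-\omega},\qquad M'=-M\,\frac{r+\omega}{1-\omega}. \tag{11}
$$

Hence $y(t)$ increases from $y_*/\bar p$ to infinity. Let $t_1$ be the time at which it equals $y_*$.

For $t\le t_1$, we have $1+py(t)=1/\omega$, and the middle case of (9) applies. It gives

$$
K_t'(y(t))=M-w,\qquad K_t(y(t))=Rt+(M-w)\,y(t).
$$

By concavity, $Q(t)=M-w>0$ on $[0,t_1]$. In particular, $t_1<t_0$ and $M_1:=M(t_1)>w$.

Change variables from $t$ to $M$ using (11). This gives

$$
r\int_0^{t_1}\frac{pQ}{p-1}\,dt
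=\int_{M_1}^s\frac{M-w}M\left(1-\frac{RM-r-\omega}{r(p-1)+M-\omega}\right)dM. \tag{12}
$$

We show that the subtracted term has a nonnegative integral. Since $r+2w<1$, equation (11) gives $|M'|\le M\le s$. The positive denominator $r(p-1)+M-\omega$ therefore has $t$-derivative at least $r\bar p-s>0$. Consequently, the weight

$$
W=\frac{M-w}{M\,\big(r(p-1)+M-\omega\big)}
$$

is a positive increasing function of $M$.

Put $\epsilon=1/\bar p<0.4$. Since $\omega\le\epsilon M$, we have $RM-r-\omega\ge(R-\epsilon)M-r$. This linear function of $M$ is increasing. Because $M_1>w=\epsilon s$, its mean on $[M_1,s]$ is at least

$$
\frac s2(R-\epsilon)(1+\epsilon)-r=\frac s2\big(R+\epsilon(r-\epsilon)\big)-r\ge0.4704-0.47>0 .
$$

By Chebyshev's integral inequality for two increasing functions, its integral against $W$ is nonnegative. Writing $Q_1=Q(t_1)=M_1-w$, we conclude from (12) that

$$
r\int_0^{t_1}\frac{pQ}{p-1}\,dt\le\int_{Q_1}^{s-w}\frac\xi{\xi+w}\,d\xi. \tag{13}
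$$

**Step 3: the rest of the integral.** Let $t_1<t<t_0$. The quotient defining $Q(t)$ tends to $-\infty$ as $y\to0$ and to $0$ as $y\to\infty$. Its positive supremum is therefore attained at some $y$, where

$$
Q(t)=K_t'(y),\qquad K_t(y)-Rt=yK_t'(y).
$$

In the first case of (9), the second equation would force $t=0$. In the middle case, it would read $\psi(1/(1+py))=\psi(w)+Rt$, which forces $y=y(t)>y_*$ and contradicts that case. Thus $y>y_*$, and

$$
\frac{pQ(t)}{p-1}=\frac p{(1+py)(1+y)}\le\frac wy .
$$

For this fixed $y$, the quotient is a lower bound for $Q$ that touches it at $t$. Wherever $Q$ is differentiable, the two derivatives agree, so

$$
-Q'(t)=\frac1y\Big(R-\frac{py}{1+py}\Big)\ge\frac ry .
$$

Combining the last two displays and integrating gives

$$
r\int_{t_1}^{t_0}\frac{pQ}{p-1}\,dt\le wQ_1. \tag{14}
$$

**Step 4: a scalar inequality.** Adding (13) and (14),

$$
rJ\le\int_0^{s-w}\frac\xi{\xi+w}\,d\xi+\int_0^{Q_1}\Big(w-\frac\xi{\xi+w}\Big)d\xi .
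$$

The last integrand changes from positive to negative at $\xi=w^2/(1-w)$, so replacing $Q_1$ by that value can only increase the integral. Therefore

$$
rJ\le s-w-w\ell-w^2-w\log(1-w).
$$

Since $\ell=\log(s/w)$, inequality (10) follows if

$$
\Delta(w):=(r^2+w)\log\frac sw+w+w^2+w\log(1-w)-s-r\psi(s)
$$

is nonnegative on $(0,0.256]$. Differentiating and expanding in powers of $w$,

$$
\Delta'(w)=\log\frac sw-\frac{r^2}w-\sum_{j\ge2}\Big(1+\frac1j\Big)w^j
\le\log\frac sw-\frac{r^2}w-\frac32w^2-\frac43w^3 .
$$

The right side is concave as a function of $\log w$. At $w=0.19$, its value is below $-0.0114$ and its derivative with respect to $\log w$ lies in $(0,0.027)$. Since $\log(0.256/0.19)<0.3$, its tangent at that point is negative throughout $(0,0.256]$.

Thus $\Delta$ is decreasing. Finally, $\Delta(0.256)=0.0022\ldots>0$. This proves (10) and completes the proof of Theorem 5.1. ∎

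## Appendix C: Evaluation of the Example

For $k>0$, define

$$
E_k=\int_{x_-}^{x_+}x^{-k-1}dx=\frac{x_-^{-k}-x_+^{-k}}k,
$$

$$
F_k=\int_{x_-}^{x_+}x^{-k-1}\log x\,dx=\frac{x_-^{-k}\log x_--x_+^{-k}\log x_++E_k}k .
$$

These closed forms give the following values, each accurate to within $2\cdot10^{-6}$.

| $k$ | $E_k$ | $k$ | $E_k$ |
|---|---|---|---|
| 0.45 | 1.004698 | 1.90 | 0.057606 |
| 1.45 | 0.126459 | 2.90 | 0.011820 |
| 2.45 | 0.023607 | 3.35 | 0.006063 |
| 3.45 | 0.005241 | 4.35 | 0.001459 |
| 4.45 | 0.001270 | | |

To the same accuracy,

$$
A=E_{0.45}+E_{1.45}=1.131157,\qquad \Lambda:=F_{0.45}+F_{1.45}=2.633394 .
$$

**Numerator.** For $0\le v\le1$, the alternating series gives

$$
(1+v)\log(1+v)\le v+\frac{v^2}2-\frac{v^3}6+\frac{v^4}{12}.
$$

Write $\log(1+x)=\log x+\log(1+v)$ with $v=1/x$. The numerator of (5) is then at most

$$
\Lambda+E_{1.45}+\frac{E_{2.45}}2-\frac{E_{3.45}}6+\frac{E_{4.45}}{12}\approx2.77089<2.7710 .
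$$

**Denominator.** Write $\log(1+Ax^a)=\log A+a\log x+\log(1+v)$ with $v=x^{-a}/A$, and use $\log(1+v)\ge v-v^2/2$. The denominator of (5) is at least

$$
A\log A+1.45\,\Lambda+\frac{E_{1.90}+E_{2.90}}A-\frac{E_{3.35}+E_{4.35}}{2A^2}\approx4.01626>4.0162 .
$$

The accumulated rounding error in each expression is below $2\cdot10^{-5}$, so both strict inequalities hold. ∎
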